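# TTP(2) IS HARD TO APPROXIMATE WHEN THE TRIANGLE INEQUALITY IS SLIGHTLY VIOLATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traveling tournament problem with at most two consecutive home or away games, TTP(2), has a $1+O(1/n)$ approximation algorithm for $n$ teams when the distances are symmetric and satisfy the triangle inequality. We determine how far the second assumption can be relaxed. Suppose that the distances are symmetric and satisfy the triangle inequality only up to a factor $1+\varepsilon$, where $C/n\le\varepsilon\le1$ for an absolute constant $C$. Unless P = NP, the best ratio attainable in polynomial time is then $1+\Theta(\varepsilon)$. In particular, for every fixed $\varepsilon>0$ there is no polynomial-time approximation scheme unless P = NP.

## 1 INTRODUCTION

Reducing travel is a central aim of sports scheduling, and the traveling tournament problem (TTP) of Easton et al. (2001) is its standard model. Van Bulck et al. (2026) give a survey. We first fix the terminology.

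Let $T$ be a set of $n\ge4$ teams, with $n$ even, and let $d_{ij}=d_{ji}\ge0$ be the distance between the venues of $i$ and $j$. A double round-robin tournament has $2(n-1)$ slots. Every team plays once in each slot and visits each other team exactly once.

A *run* of a team is a maximal sequence of consecutive home games (H) or of consecutive away games (A). A run of away games is a *trip*: the team leaves home, visits the opponents in order, and returns. A tournament is *feasible* if all runs have length at most two (the *at-most* constraint) and no two teams meet in consecutive slots (the *no-repeater* constraint).

**TTP(2)**
**Input:** A set $T$ of teams and a symmetric distance matrix $(d_{ij})$.
**Output:** A feasible tournament that minimizes the total length of all trips.

We call an instance *$\varepsilon$-metric* if
$$d_{ik}\le(1+\varepsilon)(d_{ij}+d_{jk})$$
for all distinct $i,j,k$, and *metric* if this holds with $\varepsilon=0$. This relaxation is familiar from the traveling salesman problem (Andreae and Bandelt 1995).

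For metric instances, Thielen and Westphal (2012) obtained the ratio $1+16/n$ when $n\equiv0\pmod4$, and Imahori (2021) obtained $1+24/n$ when $n\equiv2\pmod4$. Zhao and Xiao (2022) improved these ratios to $1+3/n$ and $1+5/n$. Thus metric TTP(2) has a polynomial-time approximation scheme. When longer runs are allowed, the problem is NP-hard (Thielen and Westphal 2011) and APX-hard (Zhao and Xiao 2023). Van Bulck et al. (2026) list the complexity of TTP(2) as open. They also note that not all benchmark instances satisfy the usual metric assumption.

In this paper, we show that the guarantee $1+O(1/n)$ completed by Imahori (2021) tolerates almost no violation of the triangle inequality.

**Theorem 1.** *There are constants $c,C>0$ with the following property. Let $\varepsilon(n)$ be a rational-valued function, computable in time polynomial in $n$, with $C/n\le\varepsilon(n)\le1$ for all large $n$. Unless P = NP, no polynomial-time algorithm attains the ratio $1+c\,\varepsilon(n)$ on all sufficiently large $\varepsilon(n)$-metric instances of TTP(2).*

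The hard instances have $n$ divisible by four and use only four distances, which are positive integers of size $O(1/\varepsilon)$. The theorem makes no claim about metric instances. Its dependence on $\varepsilon$ is optimal, by a simple adaptation of the known algorithms.

**Theorem 2.** *There is a polynomial-time algorithm for TTP(2) whose ratio on $\varepsilon$-metric instances is at most $1+\frac{\varepsilon}{3+2\varepsilon}+\frac{25}{n}$, for every $\varepsilon\ge0$. Its ratio on arbitrary symmetric instances is at most $\frac32+\frac{25}{n}$.*

Hence the ratio $1+O(1/n)$ survives when $\varepsilon(n)=O(1/n)$. For functions as in Theorem 1, it is lost as soon as $n\varepsilon(n)\to\infty$, unless P = NP.

The hardness comes from parity. In a metric instance, merging two one-game trips never increases the distance, so every team can mostly follow the pattern HHAA. A slight violation lets us make selected teams prefer HAHA. The home slots of such a team all have the same parity, whereas a two-game trip uses one odd and one even slot. A good tournament must therefore two-color the selected teams compatibly with the trips of their visitors.

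## 2 LOWER BOUNDS

In this section, we extend the independent lower bound of Campbell and Chen (1976) to $\varepsilon$-metric instances and prove Theorem 2. Let $\Delta=\sum_i\sum_{j\ne i}d_{ij}$, and let $M$ be a minimum weight perfect matching of the teams, with weight $d(M)$.

A *single* trip of team $i$ to $j$ has length $2d_{ij}$, and we call $ij$ its *link*. A *double* trip of $i$ to $j$ and $k$ has length $d_{ij}+d_{ik}+d_{jk}$, and its link is $jk$. Every feasible tournament satisfies
$$\text{total distance}=\Delta+\text{total length of the links}.\tag{1}$$

Team $i$ makes an odd number of single trips. Match one of their destinations with $i$, and match the other destinations in pairs. Together with the links of the double trips of $i$, this gives a perfect matching. In an $\varepsilon$-metric instance, its weight is at most $1+\varepsilon$ times the length of the links of $i$. The optimal value therefore satisfies
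$$\mathrm{OPT}\ge\Delta+\frac{n\,d(M)}{1+\varepsilon}.\tag{2}$$

We use the following known result. For every metric instance with $n\ge30$, a feasible tournament of length at most $(1+24/n)(\Delta+n\,d(M))$ can be computed in polynomial time (Thielen and Westphal 2012; Imahori 2021; with a smaller constant, Zhao and Xiao 2022).

**Lemma 3.** *Let $n\ge30$ positions be divided into pairs. One can compute in polynomial time a feasible tournament on these positions in which at most $24(n-2)$ trips have a link joining different pairs.*

*Proof.* Use distance 0 inside the pairs and distance 1 elsewhere. This instance is metric, with $\Delta=n(n-2)$ and $d(M)=0$. Apply the quoted result and (1). ∎

We call this tournament the *template*.

*Proof of Theorem 2.* Instances with $n<30$ are solved by enumeration. Otherwise, following Zhao and Xiao (2022), place the teams in the template uniformly at random, subject to the pairs being the edges of $M$.

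Each team uses each edge of $M$ as a link at most once. Every other link has expected length at most $\Delta/(n(n-2))$. The expected total distance is thus at most
$$(1+24/n)\Delta+n\,d(M).$$
The method of conditional expectations finds a placement that is no worse.

The complete graph splits into $n-1$ perfect matchings, so $n\,d(M)\le\theta\Delta$ with $\theta=n/(2n-2)$. By (2), the ratio is at most
$$1+\frac{24}{n}+\frac{\varepsilon\theta}{1+\varepsilon+\theta}.$$
The last term has derivative at most 1 in $\theta$, and $\theta\le1/2+1/n$. This gives the first bound. The second follows from $\mathrm{OPT}\ge\Delta$, which holds by (1) for all symmetric distances. ∎

## 3 REDUCTION

We first give a hard graph problem and then turn the graph into a distance matrix. Finally, we construct a tournament for the case in which the graph problem has a solution.

**Graph.** An *even 2-factor* is a set of vertex-disjoint even cycles covering all vertices. Deciding whether one exists is NP-complete for cubic graphs (Holyer 1981), and the related problem of finding a largest union of two matchings is APX-hard (Feige et al. 2002). We need the following gap form and include a proof. The use of forbidden short cycles goes back to Papadimitriou's reduction for restricted 2-factors (see Cornuéjols and Pulleyblank 1980).

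**Lemma 4.** *There is a constant $0<\delta<1$ for which the following problem is NP-hard. Given a graph $K$ with an even number $\nu\ge30$ of vertices, all of degree two or three, distinguish between these cases:*

*(Yes) $K$ has an even 2-factor.*

*(No) Every bipartite subgraph of $K$ with maximum degree at most two has at most $(1-\delta)\nu$ edges.*

*Proof.* Consider formulas in conjunctive normal form in which every clause has three distinct variables and every variable occurs five times. For some $0<\delta_0<1$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses (Feige 1998).

For each occurrence of a variable, take a path on six new vertices $x,y,z,z',y',x'$. For each variable, form a cycle of length 32 that consists, in order, of a new vertex $s$, the paths of its positive occurrences, a new vertex $s'$, and the paths of its negative occurrences.

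The two perfect matchings of this cycle represent the two truth values. At an occurrence whose literal is true, the matching contains $xy$, $zz'$ and $y'x'$. At one whose literal is false, it contains $yz$ and $z'y'$.

Now add the following *forced paths*, with new inner vertices.

- For each occurrence, join $x$ to $x'$ by a path of length three. For each variable, join $s$ to $s'$ in the same way.
- For a clause with occurrences $1,2,3$, join $z_1$ to $y_2$, $z_2$ to $y_3$, and $z_3$ to $y_1$ by paths of length two. Do the same for the primed vertices.

Every vertex of a variable cycle is an end of exactly one forced path. The edges $y_iz_i$ of a clause and its three unprimed paths form a 9-cycle, and there is a primed copy of this cycle. The graph has 44 vertices per variable and six further vertices per clause. Thus $\nu$ is even and is at most 33 times the number of clauses.

Given a satisfying assignment, take all forced paths and the corresponding matchings. This is a 2-factor, and it has two kinds of cycles.

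- For each variable, one cycle passes through $s,s'$ and the vertices $x,x'$ of its false occurrences. It alternates between edges and paths of length three, so it is even.
- For each clause, the true occurrences break the 9-cycle into paths. Each such path is joined to its primed copy by an edge $zz'$ at one end and by a path of length five from $y$ to $y'$ at the other. These cycles are also even.

Conversely, let $F$ be a bipartite subgraph with maximum degree at most two and more than $(1-\delta)\nu$ edges. Fewer than $2\delta\nu$ vertices of $K$ have degree below two in $F$. Call a variable *spoiled* if such a vertex lies on its cycle or on a forced path ending on its cycle. Each such vertex spoils at most two variables.

For an unspoiled variable, $F$ contains all these forced paths. Hence $F$ restricts to a perfect matching of the variable cycle and defines a truth value. A clause with three unspoiled variables is satisfied, since otherwise $F$ contains its 9-cycle. Fewer than $20\delta\nu$ clauses remain, so $\delta=\delta_0/660$ suffices. ∎

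**Distances.** Fix a multiple $w$ of four with $w\ge28/\delta$, and an even integer $q\ge960w/\delta$. These are absolute constants.

Replace every edge $hh'$ of $K$ by a path $h,a,a',h'$ with two new vertices, and call the resulting graph $K^*$. Its vertices are the *core* teams. The original vertices are *hubs*, and the new ones are *connectors*. The number $N$ of core teams is even and satisfies $3\nu\le N\le4\nu$.

Add $(q-1)N$ *filler* teams, so that $n=qN$. A pair of teams is *cheap* if it is an edge of $K^*$ or consists of two fillers. For an integer $L\ge1$ to be chosen later, the distances are given in Table 1.

| pair of teams | cheap | not cheap |
|---|---|---|
| contains a hub | $L$ | $L+1$ |
| contains no hub | $2L+4$ | $2L+5$ |

*Table 1: Distances of the instance*

All distances lie between $L$ and $2L+5$. The instance is therefore $\varepsilon$-metric whenever $L\ge3/\varepsilon$.

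**Schedule.** Suppose that $K$ has an even 2-factor. Divide the teams into $q$ *classes* of size $N$, one of which is the core. The schedule has two phases.

The first phase consists of $q-1$ *periods* of $2N$ slots. In each period the classes are paired, following a single round-robin tournament on the $q$ classes. One class of each pair is called *inner* and the other *outer*. The core is always inner.

Put $m=N/2$. An inner class is given two perfect matchings whose edges are ordered pairs,
$$\mu_1=\{(f_r,g_r):r\in\mathbb Z_m\},\qquad \mu_2=\{(f'_r,g'_r):r\in\mathbb Z_m\}.$$
We require that

> (∗) every hub is first in both matchings or second in both, and every other team is first in exactly one of them.

For a class of fillers, let $\mu_2$ be the reverse of $\mu_1$.

For the core, split the even 2-factor into perfect matchings $M_1$ and $M_2$, and color its vertices alternately *early* and *late*. Consider a path $h,a,a',h'$.

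- If $hh'\in M_b$, where $b\in\{1,2\}$ and $h$ is early, put $(h,a)$ and $(a',h')$ in $\mu_b$. Put $(a,a')$ in $\mu_{3-b}$.
- If $hh'$ is not in the 2-factor, put $(a,a')$ in $\mu_1$ and $(a',a)$ in $\mu_2$.

This gives two perfect matchings of $K^*$ satisfying (∗).

Name the teams of the outer class $u_i,v_i$, with $i\in\mathbb Z_m$. Divide the period into blocks $t=0,\dots,m-1$ of four slots. Table 2 gives the opponents and venues in block $t$, where $r=i+t \bmod m$.

| team | slot 1 | slot 2 | slot 3 | slot 4 |
|---|---|---|---|---|
| $u_i$ | $f_r$, A | $g_r$, A | $g'_{\alpha(r)}$, H | $f'_{\beta(r)}$, H |
| $v_i$ | $g_{\gamma(r)}$, H | $f_{\eta(r)}$, H | $f'_r$, A | $g'_r$, A |

*Table 2: Games in one block of the first phase*

Here $\alpha,\beta,\gamma,\eta$ are permutations of $\mathbb Z_m$ such that, for all $r$,
$$g'_{\alpha(r)}\ne g_r,\qquad f'_{\beta(r)}\ne f_{r+1},\qquad g_{\gamma(r)}\ne g'_{r-1},\qquad f_{\eta(r)}\ne f'_r.\tag{3}$$
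Such permutations exist. In each condition, the forbidden values form an injective partial map on $\mathbb Z_m$. Extend it to a permutation and add 1 to every value.

In the second phase, which has $2N-2$ slots, each class plays the template of Lemma 3 on $N$ positions.

It remains to say which team takes which position. In every slot, exactly half of each class is at home. At the start of each period after the first, and at the start of the second phase, we relabel each filler class so that all its teams switch between home and away at that boundary.

The core keeps $\mu_1$ and $\mu_2$ throughout the first phase, and it ends that phase with $\nu/2$ hubs at home. In the first slot of the template, as many pairs are entirely at home as are entirely away. Hence we can choose $\lfloor N/4\rfloor$ pairs containing a home position and $\lfloor N/4\rfloor$ other pairs containing an away position. Since $\nu/2\le\lfloor N/4\rfloor$, the hubs can be placed in distinct pairs so that all of them switch between home and away. The connectors fill the remaining positions so that they also switch.

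## 4 ANALYSIS OF REDUCTION

In this section, we check the schedule and bound its length. We then show that every tournament is longer in the No case, and compute the resulting ratio.

**Feasibility.** The schedule has $2N(q-1)+2N-2=2(n-1)$ slots, and every team plays once in each of them. As $t$ varies in Table 2, each outer team visits each inner team once and hosts it once. The second phase supplies the games inside the classes. We therefore have a double round-robin tournament.

The no-repeater constraint holds within a period by (3) and because the two ends of a matching edge lie in disjoint sets of first and second teams. It holds in the second phase by Lemma 3. Across a boundary between periods or phases, the two opponents of a team belong to different classes.

Within a period, outer teams repeat AAHH or HHAA. By (∗), hubs repeat HAHA or AHAH, and the other inner teams repeat HAAH or AHHA. The core keeps its patterns for the whole first phase. Fillers switch between home and away at every boundary, and the core switches at the boundary between the phases. Thus the at-most constraint holds.

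**Penalties.** We rewrite (1) in a form that applies to every feasible tournament of the instance. Give team $j$ the price $p_j=-2$ if it is a hub, and $p_j=L+2$ otherwise. Put $e_{ij}=d_{ij}-p_i-p_j$. Then $e_{ij}=0$ for a cheap pair, $e_{ij}=L+5$ for two hubs, and $e_{ij}=1$ for all other pairs.

The *penalty* of a trip is the length of its link minus the prices of the teams visited. If the traveling team is a hub, we add the number of games in the trip. Table 3 lists the values.

| traveling team $i$ | single trip to $j$ | double trip to $j,k$ |
|---|---|---|
| hub | $e_{ij}-1$ | $e_{jk}+2$ |
| not a hub | $e_{ij}+L+2$ | $e_{jk}$ |

*Table 3: Penalties of trips*

Every team has $n-1$ home games and $n-1$ away games. Hence
$$\text{total distance}=B+\text{sum of the penalties},\qquad B:=\Delta+(n-1)\Bigl(\sum_jp_j-\nu\Bigr).\tag{4}$$

All penalties are integers and are at most $L+7\le8L$. A penalty is negative only for a single trip of a hub to an adjacent connector. There are at most $3\nu$ such trips, each with penalty $-1$.

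**Traveling distance in the Yes case.**

**Lemma 5.** *If $K$ has an even 2-factor and $N\ge8q(2q+25)L$, then $\mathrm{OPT}\le B+3N^2$.*

*Proof.* We use the schedule of Section 3. In the first phase, hubs make single trips to fillers. Outer teams make double trips whose links are edges of $\mu_1$ or $\mu_2$, and these edges are cheap. The double trips of the remaining inner teams visit two fillers. All these trips have penalty zero. The only other trips are single trips in the first or last slot of a period, and there are at most $2qn$ of them.

In the second phase, each class has at most $24N$ trips whose link joins different template pairs. It also has at most $N$ single trips inside a pair. Together these are at most $25n$ trips.

Every remaining trip is a double trip to a template pair. Its penalty is zero in a filler class. In the core its penalty is at most three, because no pair contains two hubs, and there are at most $N^2/2$ such trips.

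The sum of the penalties is therefore at most $\frac32N^2+8L(2q+25)n\le3N^2$. ∎

**Traveling distance in the No case.**

**Lemma 6.** *In the No case of Lemma 4, $\mathrm{OPT}\ge B+4N^2$.*

*Proof.* Take any feasible tournament, and let $X$ be the number of trips with positive penalty. By (4), its length is at least $B+X-3\nu$.

A run of a core team is *wrong* if the team is a hub and the run has length two, or if the team is a connector and the run has length one. A core team has a *fault* in a slot in either of the following cases:

(a) the slot lies in a wrong run of the team;

(b) the team is at home, and its visitor is not on a double trip whose link is an edge of $K^*$.

We first bound the number of faults from above. Every wrong away run is a trip with positive penalty, so these runs contain at most $2X$ slots in total.

A team has equally many home and away games, and its numbers of home and away runs differ by at most one. Hence its numbers of home and away runs of length two differ by at most one, and those of length one differ by at most two. The wrong home runs thus contain at most $2X+2N$ slots in total.

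In case (b), the visiting trip has positive penalty or is a single trip of a hub. This gives at most $2X+\nu N$ faults. Altogether,
$$\text{number of faults}\le6X+2N+\nu N.\tag{5}$$

We next show that every window of $w$ consecutive slots contains at least $\delta\nu/8$ faults. Fix a window, and let $\varphi$ be its number of faults. Call a core team *clean* if it has no fault in the window.

A clean hub alternates between home and away. It has $w/2$ home slots in the window, all of the same parity, and we call this parity its *color*. A clean connector has opposite home/away status in any two slots of the window that are two apart. It therefore has $w/4$ odd and $w/4$ even home slots.

Consider a path $h,a,a',h'$ whose four teams are clean. Let $\rho$ and $\rho'$ count the double trips that lie inside the window and have links $ha$ and $a'h'$, respectively. Each trip counted by $\rho$ uses a home slot of $a$ whose parity is opposite to the color of $h$. Hence $\rho\le w/4$, and likewise $\rho'\le w/4$.

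Give each home game of $a$ or $a'$ in the window the value $+1$ if its slot is even and $-1$ if it is odd. These values sum to zero. Each of these games belongs to a double trip with link $ha$, $aa'$ or $a'h'$.

A trip inside the window with link $aa'$ contributes zero. Trips that cross an end of the window account for at most two games in the first slot and two in the last. These two slots have opposite parities, so the net contribution of those trips lies between $-2$ and $2$. It follows that
$$\begin{aligned}\rho+\rho'&\le2&&\text{if $h,h'$ have the same color},\\ |\rho-\rho'|&\le2&&\text{if they have different colors}.\end{aligned}\tag{6}$$

For an edge $hh'$ of $K$, put
$$\lambda_{hh'}=\frac4w\min(\rho,\rho')$$
if its four teams are clean and $h,h'$ have different colors. Put $\lambda_{hh'}=0$ otherwise.

The support of $\lambda$ is bipartite, $0\le\lambda\le1$, and the sum of $\lambda$ at each hub is at most two. The incidence matrix of a bipartite graph is totally unimodular. Hence the support contains a subgraph with maximum degree at most two and at least $\sum\lambda_{hh'}$ edges. Since we are in the No case,
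$$\sum_{hh'\in E(K)}\lambda_{hh'}\le(1-\delta)\nu.\tag{7}$$

Call a hub *good* if, for each of its edges in $K$, all four teams on the corresponding path are clean. A team that is not clean prevents at most four hubs from being good. So at least $\nu-4\varphi$ hubs are good.

A good hub is at home in exactly one of the two end slots of the window. The counts $\rho$ on its at most three edges therefore sum to at least $w/2-1$. By (6), each of these edges has $\lambda\ge4(\rho-2)/w$. The sum of $\lambda$ at a good hub is thus at least $2-28/w$, and
$$\sum_{hh'\in E(K)}\lambda_{hh'}\ge(\nu-4\varphi)\Bigl(1-\frac{14}{w}\Bigr)\ge\nu-4\varphi-\frac{\delta\nu}{2}.$$
Together with (7), this gives $\varphi\ge\delta\nu/8$, as claimed.

Since $n\ge w+2$, the tournament contains at least $n/w$ disjoint windows. Using $\nu\ge N/4$ and the choice of $q$, the number of faults is at least
$$\frac{\delta\nu n}{8w}\ge\frac{\delta qN^2}{32w}\ge30N^2.$$
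Finally, (5) and $\nu\le N/3$ give
$$X-3\nu\ge5N^2-\frac N3-\frac{N^2}{18}-N\ge4N^2.\qquad∎$$

**Approximation ratio.** We now prove Theorem 1, with
$$C=32q^2(2q+25),\qquad c=\frac1{53q^2}.$$

The graph $K$ determines $n$, which we may assume to be large. Put $\varepsilon=\varepsilon(n)$ and $L=\lceil3/\varepsilon\rceil$. The instance is $\varepsilon$-metric and is constructed in polynomial time. Moreover, $L\le4/\varepsilon\le4qN/C$, so the condition on $N$ in Lemma 5 holds.

From Table 1 and (4),
$$0<B+3N^2\le(2L+5)n^2+(L+2)n^2+3n^2\le13Ln^2\le\frac{52q^2N^2}{\varepsilon}.$$
Hence $(1+c\varepsilon)(B+3N^2)<B+4N^2$.

By Lemmas 5 and 6, an algorithm with ratio $1+c\varepsilon$ returns a tournament shorter than $B+4N^2$ exactly in the Yes case. If it runs in polynomial time, Lemma 4 gives P = NP. This proves Theorem 1. ∎

**An explicit example.** The constant $c$ is very small, but the same schedule shows that the algorithm of Theorem 2 can lose a noticeable amount.

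Let $n=2N$, where $N\ge32$ is divisible by four. Take one filler class and a core made of quadruples $h,a,h',a'$, in which $h,h'$ are hubs. Give a pair distance 0 if it contains a hub, and distance 1 otherwise. Then $\Delta=9n^2/16-O(n)$, and $M$ has $n/4$ edges of each length.

The tournament of Theorem 2 has at least $n^2/2$ links. At most $24n$ of them lie outside $M$, and at most $n^2/4$ are edges of $M$ of length zero. Its length is therefore at least $13n^2/16-O(n)$.

Now apply the schedule of Section 3, with $(h,a),(a',h')\in\mu_1$ and $(h,a'),(a,h')\in\mu_2$. Condition (∗) holds, and each template pair of the core receives exactly one hub. Up to $O(n)$, the links of length 1 are the $n^2/16$ links of the teams $a,a'$ in the first phase and the $n^2/8$ links of the fillers in the second. The total distance is $12n^2/16+O(n)$. Thus, on arbitrary symmetric distances, the asymptotic ratio of the algorithm lies between $13/12$ and $3/2$.

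## 5 CONCLUSIONS AND FUTURE WORK

We examined how much the $1+O(1/n)$ approximation of TTP(2) depends on the triangle inequality. For symmetric distances that violate it by at most a factor $1+\varepsilon$, with $C/n\le\varepsilon\le1$, the best polynomial-time ratio is $1+\Theta(\varepsilon)$ unless P = NP. In particular, TTP(2) with general symmetric distances has a constant-factor approximation algorithm but, unless P = NP, no approximation scheme. Lemma 6 does not use the no-repeater constraint, so the hardness also holds when that constraint is dropped.

We did not optimize the constants, and the best ratio for general symmetric distances remains to be determined. Another question concerns the other assumption of Imahori (2021): can the ratio $1+O(1/n)$ be attained for asymmetric distances that satisfy the triangle inequality?
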